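# The Asymptotic Capacity Region of the $K$ User-Pair Linear Deterministic Interference Channel for Almost All Link Strengths

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the binary linear deterministic (shift-and-add) interference channel with $K$ user-pairs and arbitrary gains. An explicit linear program is an outer bound on the capacity region. Linear codes achieve it within a factor $1-3K^2/\Delta$, where $\Delta$ is the size of the smallest integer relation of a certain kind between one direct gain and the cross gains. This gives the exact region when there is no such relation, and the asymptotic region for almost all link strengths. For $K\ge4$ and gains drawn uniformly from $\{1,\dots,N\}$, the gap to the linear program is $O(N^{1-1/(K(K-3))})$ in probability. A second converse shows that this order is attained with probability bounded away from zero. Consequently, for $K\ge4$, the sum capacity is not piecewise linear in the gains, and for a positive fraction of gain matrices it is strictly below the generalized degrees of freedom of the corresponding Gaussian channel with generic coefficients.**

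## I. Introduction

The linear deterministic model [1] replaces each link of a Gaussian network by a shift of a binary vector. For two user-pairs, its capacity region is known and approximates the Gaussian one [2], [3]. For more pairs, the capacity results known to us need special structure. Examples are many-to-one and one-to-many connectivity [4], full symmetry [5], and interference weak enough to be treated as noise [6]. Bandemer, Vazquez-Vilar and El Gamal [7] considered a cyclically symmetric family with two unequal interferers. They found a piecewise linear sum capacity on most of its parameter square, using a separate code for each of 18 regions. An inner bound for three pairs appears in [8]. Cadambe, Jafar and Shamai [9] showed that each user gets half its interference-free rate when direct and cross shifts have opposite parity, and suggested that a similar argument might apply to random shifts.

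We treat any number of pairs, any connectivity and all rate tuples. A single linear program gives the asymptotic capacity region for almost all link strengths. For $K\ge4$, the error of this description is governed by the arithmetic of the gains, and we determine its order.

Several ingredients have precedents. Our label sets are the alignment monomials of [10] written additively, as was done for propagation delays in [11]. Generic triangular Toeplitz matrices are part of the channel in the model of [12]. Our channel has no generic coefficients, so the code has to supply them. The parameter $\Delta$ resembles the conflict distance of index coding [13], [14]. Sumset inequalities were used for interference converses in [15], [16], and our matching argument is related to the rank condition of [17].

## II. Channel definition

Let $n=(n_{jk})$ be a $K\times K$ matrix of nonnegative integer *gains*. Sender $k$ has binary input pipes $X_k[s]$, indexed by their *depth* $s\ge0$. We set $X_k[s]=0$ for $s<0$. At each *height* $u\ge1$, receiver $j$ observes

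$$Y_j[u]=\sum_{k=1}^K X_k[n_{jk}-u]\pmod 2 .$$

The channel is memoryless, and sender $k$ has an independent message for receiver $k$. Write $\mathcal C(n)$ for the capacity region and $R_\Sigma(n)$ for the sum capacity.

*Remark 1:* As observed in [7], interleaving $r$ uses of the channel $n$ gives one use of the channel $rn$. Hence $\mathcal C(rn)=r\mathcal C(n)$. For a rational matrix $\alpha$, the quantity $d_\Sigma(\alpha):=R_\Sigma(N\alpha)/N$ is therefore the same for every $N$ that makes $N\alpha$ integral.

*Remark 2:* As in [1], a sender controls every pipe that reaches some receiver. In [7], the pipes $s\ge n_{kk}$ are held at zero. Our converses cover that variant. Our codes use these pipes, so we claim the inner bound for the variant only when $n_{jk}\le n_{kk}$ for all $j,k$.

Two definitions are needed to state the results. A *profile* consists of functions $x_k:\mathbb Z\to[0,1]$ that vanish outside $0\le s<n_{kk}$. It is *admissible* if

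$$\sum_{u=1}^{t}\Big(x_j(n_{jj}-u)+\max_{k\ne j}x_k(n_{jk}-u)\Big)\le t\qquad\text{for all } j \text{ and all } t\ge1. \tag{1}$$

Let $\mathcal P(n)$ be the set of rate tuples with $0\le R_k\le\sum_s x_k(s)$ for some admissible profile. This is a linear program with $O(K^2\max n_{jk})$ variables and constraints. The profile equal to $1/2$ on its allowed range is admissible, so $\mathcal P(n)$ contains $(n_{11},\dots,n_{KK})/2$.

For a real matrix $\alpha\ge0$, define $\mathcal P(\alpha)$ in the same way, with measurable profiles on $\mathbb R$ and integrals over $0<u\le t$ in (1). The two definitions agree on integer matrices (Lemma 5).

Write $\langle M,n\rangle=\sum_{j,k}M_{jk}n_{jk}$. A *resonance* of $n$ for user $i$ is an integer matrix $M$ such that

- all row and column sums of $M$ are zero;
- $M_{ii}=1$, and all other diagonal entries are zero;
- $M_{jk}=0$ whenever $j\ne k$ and $n_{jk}=0$;
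- $\langle M,n\rangle=0$.

Let $\Delta(n)$ be the minimum of $\|M\|:=\max|M_{jk}|$ over all resonances for all users, with $\Delta(n)=\infty$ if there is none. The same definition applies to real matrices.

## III. Main Results

*Theorem 1:* For every $K\ge 2$ and every gain matrix $n$,

$$\Big(1-\frac{3K^2}{\Delta(n)}\Big)^{+}\mathcal P(n)\subseteq\mathcal C(n)\subseteq\mathcal P(n).$$

The inner bound is approached by zero-error linear codes. In particular, $\mathcal C(n)=\mathcal P(n)$ if $n$ has no resonance.

*Corollary 1:* If the real matrix $\alpha\ge0$ has no resonance, then $\mathcal C(\lceil N\alpha\rceil)/N\to\mathcal P(\alpha)$ in Hausdorff distance as $N\to\infty$.

A resonance expresses some $\alpha_{ii}$ as an integer combination of cross strengths. Thus, for *every* choice of cross strengths, Corollary 1 excludes only countably many values of each direct strength.

*Remark 3:* There is no resonance for two pairs or for many-to-one channels. There is also none when all cross gains are even and all direct gains are odd, or when the cross gains share a value different from every direct gain.

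The three-pair pattern of [7] has $n_{kk}=N$, $n_{k,k+1}=N_+\ge N$ and $n_{k,k-1}=N_-\le N$. Let $p_\pm$ be the total weights of a resonance on the two kinds of cross link. Zero row and column sums give $p_++p_-=-1$ and $p_+\equiv p_-\pmod 3$. So $p_+$ and $p_-$ are nonzero with opposite signs, and $p_+(N_+-N)=p_-(N-N_-)$ forces $N_+=N_-=N$. At every other point, Theorem 1 is exact under our input convention.

When $\Delta(n)$ is finite, Theorem 1 does not give the exact region. The next result shows that a loss of order $1/\Delta$ can be unavoidable.

*Theorem 2:* For every $K\ge4$ there are a set $\mathcal A\subset(0,1)^{K\times K}$ of positive measure and constants $c,C>0$ such that, for all $\alpha\in\mathcal A$, $N\ge1$ and $n=\lceil N\alpha\rceil$,

$$R_\Sigma(n)\le\tfrac12\operatorname{tr}n-\frac{cN}{\Delta(n)}+C\sqrt N .$$

*Theorem 3:* Let $K\ge4$ and $\kappa=K(K-3)$, and let $n$ be uniform on $\{1,\dots,N\}^{K\times K}$. Let $G(n)$ be the Hausdorff distance between $\mathcal C(n)$ and $\mathcal P(n)$ in the maximum norm. There are $c,C>0$, depending only on $K$, such that

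$$\begin{aligned}
\Pr\{G(n)>\lambda N^{1-1/\kappa}\}&\le C\lambda^{-\kappa}&&\text{for all }\lambda>0\text{ and all }N,\\
\Pr\{R_\Sigma(n)\le\tfrac12\operatorname{tr}n-cN^{1-1/\kappa}\}&\ge c&&\text{for all large }N.
\end{aligned}$$

Since $\mathcal P(n)$ contains a point of sum rate $\frac12\operatorname{tr}n$, the exponent $1-1/\kappa$ cannot be lowered. For four pairs it is $3/4$.

*Corollary 2:* Let $K\ge4$. For all large $N$, a fraction at least $c=c(K)>0$ of the matrices $n\in\{1,\dots,N\}^{K\times K}$ have both of the following properties.

(a) The function $d_\Sigma$ is discontinuous at $n$.

(b) For almost every real matrix $h$, the Gaussian channel $Y_j=\sum_kh_{jk}P^{n_{jk}/2}X_k+Z_j$, with unit input and noise powers, has a sum capacity $C_\Sigma(P)$ satisfying

$$\liminf_{P\to\infty}\frac{C_\Sigma(P)}{\frac12\log P}>R_\Sigma(n).$$

In particular, $d_\Sigma$ is not piecewise linear with finitely many polyhedral pieces, even if jumps between pieces are allowed.

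## IV. Converse Proof

### A. The outer bound of Theorem 1

Take a sequence of codes with rates $R_k$, block length $m\to\infty$ and vanishing error probability. Each pipe now carries a vector in $\mathbb F_2^m$. By Fano's inequality, the entropy of message $j$ given $Y_j$ is at most $m\varepsilon$, where $\varepsilon\to0$. Let $I_j[u]=\sum_{k\ne j}X_k[n_{jk}-u]$ be the interference, and define

$$x_k(s)=\tfrac1mH\big(X_k[s]\,\big|\,X_k[<s]\big),\qquad y_j(u)=\tfrac1mH\big(I_j[u]\,\big|\,I_j[>u]\big).$$

These numbers lie in $[0,1]$. Message $j$ affects $Y_j$ only through $X_j[<n_{jj}]$, so

$$R_j\le\sum_{s<n_{jj}}x_j(s)+\varepsilon. \tag{2}$$

For $k\ne j$, condition $y_j(u)$ further on $X_k[<n_{jk}-u]$ and on all other senders' inputs. These determine $I_j[>u]$, and the senders are independent. Hence

$$y_j(u)\ge x_k(n_{jk}-u). \tag{3}$$

Finally,

$$\sum_{u=1}^t\big(x_j(n_{jj}-u)+y_j(u)\big)\le t+\varepsilon. \tag{4}$$

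Indeed, by independence and the chain rule, $m$ times the left side is the joint entropy of the desired signal and the interference at heights $1,\dots,t$, given both of them above height $t$. Under this conditioning, $mt$ further bits determine $Y_j$. Then $Y_j$ and message $j$ determine both signals.

Set $x_k(s)$ to zero for $s\ge n_{kk}$ and pass to a convergent subsequence. By (2)–(4), the rate tuple lies in $\mathcal P(n)$. ∎

### B. The level graph

The rest of this section proves Theorem 2. We show that a sum rate near $\frac12\operatorname{tr}n$ forces (3) to be nearly tight, and that a resonance prevents this. Let $K\ge4$.

*Cycles.* The cross links form a bipartite graph on the senders and receivers. Fix a breadth-first spanning tree rooted at sender 1. Senders are within distance 2 of the root, and receivers are within distance 3. There are $K(K-1)-(2K-1)=\kappa+1$ links outside the tree. A matrix supported on the cross links is determined by its row sums, its column sums and its entries outside the tree.

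The *count matrix* of a walk records $+1$ for each step from a sender to a receiver and $-1$ for each reverse step. For a link $e$ outside the tree, let $\Gamma_e$ be the walk that follows the tree from the root to the sender of $e$, crosses $e$, and returns along the tree. It has at most six steps. Let $Z_e$ be its count matrix, and put $\omega_e=\langle Z_e,n\rangle$.

*The set $\mathcal A$.* The *class* of the link from sender $k$ to receiver $j$ is $j-k\bmod K$. Let $\bar b_{jk}$ be $2$ on class 1, $-2$ on class 2, and $-3$ on the other cross links. Consider real arrays $b=(b_{jk})_{j\ne k}$ with $|b_{jk}-\bar b_{jk}|\le1/200$. Number five of the links outside the tree $1,\dots,5$, and put

$$\beta_e=-\langle Z_e,b\rangle,\qquad \theta=(\beta_1,\dots,\beta_4)/|\beta_5|.$$

Let $\operatorname{disc}_\ell(\theta)$ be the discrepancy of the points $v\cdot\theta\bmod1$, $v\in\{0,\dots,\ell-1\}^4$. This is the supremum, over arcs, of the absolute difference between the fraction of points in the arc and its length. The Erdős–Turán inequality [18] bounds it by an absolute constant times

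$$\frac1H+\sum_{h=1}^H\frac1h\Big|\ell^{-4}\sum_ve^{2\pi \mathrm{i}h\,v\cdot\theta}\Big|$$

for any integer $H\ge1$. For $\theta$ uniform on the torus, each absolute value has second moment $\ell^{-4}$. Taking $H=\ell^2$ gives expected discrepancy $O(\ell^{-2}\log2\ell)$. So the sum of $\ell^{3/2}\operatorname{disc}_\ell(\theta)$ over powers of two is finite for almost every $\theta$.

The map $b\mapsto(\beta_1,\dots,\beta_5)$ is linear and onto. Hence there are a constant $C_0$ and a set $\mathcal B$ of arrays, of positive measure, on which

$$|\beta_5|\ge1/C_0,\qquad\operatorname{disc}_\ell(\theta)\le C_0\ell^{-3/2}\quad(\ell=1,2,4,\dots). \tag{5}$$

Let $T\ge4200$ be a multiple of 300, to be fixed below. Let $\mathcal A$ consist of the matrices

$$\alpha_{jj}=\frac{t_j}{T+4},\qquad\alpha_{jk}=\frac{t_j-b_{jk}}{T+4},\qquad b\in\mathcal B,\quad|t_j-T|\le\tfrac1{200}.$$

This set has positive measure. For $\alpha\in\mathcal A$ and $n=\lceil N\alpha\rceil$, put $U=N/(T+4)$ and $a_{jk}=n_{jj}-n_{jk}$. We may assume that $U$ is large, since bounded $N$ is covered by the term $C\sqrt N$. Then

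$$|n_{jj}-TU|\le\tfrac U{100},\qquad|a_{jk}-\bar b_{jk}U|\le\tfrac U{100},\qquad\omega_e=\beta_eU+O(1). \tag{6}$$

Until $T$ is fixed, constants $C$ depend only on $K$ and $C_0$.

*The graph.* Give every sender and every receiver a *line* of vertices indexed by a depth $s\in\mathbb Z$. Depth $s$ at receiver $j$ stands for height $n_{jj}-s$. For $j\ne k$, join sender vertex $(k,s)$ to receiver vertex $(j,s+a_{jk})$. A walk with count matrix $Z$ changes the depth by $\langle Z,a\rangle$. In particular, $\Gamma_e$ changes it by $-\omega_e$ and stays within $19U$ of its starting depth.

A vertex on either line of user $k$ is *active* if $0\le s<n_{kk}$. For the given code, put $f=x_k(s)$ at an active sender vertex and $f=y_j(n_{jj}-s)$ at an active receiver vertex. The *slack* of an edge between active vertices is its receiver value minus its sender value. It is nonnegative by (3). Using (2) and (4) with $t=n_{jj}$,

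$$\Phi:=\sum_{\text{active receiver vertices}}f-\sum_{\text{active sender vertices}}f\ \le\ \operatorname{tr}n-2\sum_kR_k+3K\varepsilon. \tag{7}$$

Let $\sigma$ be the total slack of the edges with both depths in $[20U,(T-20)U]$. For an integer $z\in[120U,(T-120)U]$, let $\sigma(z)$ be the total slack of the edges with both depths within $100U$ of $z$.

### C. Good codes have little slack

A perfect matching of the active vertices would have total slack exactly $\Phi$. We construct matchings that are perfect except near depth $z$, and then control the omitted vertices.

*Lemma 1:* There are $5(K-2)$ matchings of active vertices with the following properties.

(i) The active vertices omitted by each matching have depths in $[z,z+6U]$ and form at most $6K$ intervals on the lines. Half of them are sender vertices.

(ii) Every edge counted in $\sigma$ but not in $\sigma(z)$ belongs to one of the matchings.

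*Proof:* For $2\le i\le K-1$, let $\psi_i$ move each sender vertex along its class 1 edge and each receiver vertex along its class $i$ edge. This bijection translates each line onto another and increases depth by between $1.99U$ and $3.01U$. Its square increases depth by $(4\pm0.02)U$ if $i=2$, and by $(5\pm0.02)U$ otherwise.

Fix $i$, and let $i'=3$ if $i=2$ and $i'=2$ otherwise. Let $V_0$ be the set of vertices of depth at least 0. Let $W_0$ contain the vertices of depth less than $n_{kk}$ on the lines of each user $k$. For $p\in\{0,\dots,4\}$ put

$$V_p=\psi_{i'}^{2p}V_0,\qquad W_p=\psi_{i'}^{-2p}W_0 .$$

The set $V_0\setminus V_p$ consists of the first $2p$ active vertices of each $\psi_{i'}$-orbit. Match them in consecutive pairs, and do the same for $W_0\setminus W_p$.

By (6), $V_p$ and $W_p$ each consist of half-lines whose endpoints differ by less than $U$. Hence $\psi_iV_p\subset V_p$ and $\psi_i^{-1}W_p\subset W_p$. So each $\psi_i$-orbit meets $V_p\cap W_p$ in a path. If the path has an even number of vertices, match it perfectly. Otherwise, omit its first vertex that has odd position and depth at least $z$, and match the rest. This defines one matching for each $(i,p)$.

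Omitted vertices have depth in $[z,z+6U]$. Translation by one unit of depth commutes with $\psi_i$. Suppose that a vertex is omitted and its translate is not. Then its orbit contains a vertex that the translation moves across the boundary of $V_p$, of $W_p$, or of $\{\text{depth}\ge z\}$. There are at most $6K$ such orbits, and hence at most $6K$ intervals. The two sides have equally many active vertices, which completes (i).

For (ii), every edge has the form $(v,\psi_iv)$ for some $i$. Suppose first that both its depths are less than $z$. It then belongs to matching $(i,p)$ whenever $v\in\psi_i^{2q}(V_p\setminus\psi_iV_p)$ for some $q\ge0$. For $p,q\le4$, this set contains, on every line, all depths in

$$[(g+0.2)U,\ (g+1.8)U],$$

where $g=5p+4q$ if $i=2$ and $g=4p+5q$ otherwise. Each of $12,\dots,17$ occurs as such a $g$, so these intervals cover $[12.2U,18.8U]$. Every deeper vertex is the image of a vertex in this range under a power of $\psi_i^2$. This covers the edge.

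The remaining edges in (ii) have both depths greater than $z+6U$. The same argument applies from the other end of the paths, using $W_p$ and $\psi_i^{-1}$ and measuring depth backward from $TU$. ∎

The next proof uses averaging over boxes of small discrepancy, an idea from circle squaring [19], [20].

*Lemma 2:* There is a number $\mu$ such that every interval $J$ on any line, with depths in $[z,z+6U]$, satisfies

$$\Big|\sum_Jf-\mu|J|\Big|\le C\big(\sigma(z)+\sqrt U\big).$$

*Proof:* Summing over translates of $\Gamma_e$ or of its reverse gives

$$\sum_{|s-z|\le60U}|x_1(s)-x_1(s\pm\omega_e)|\le6\sigma(z).$$

Let $Q=|\omega_5|$, so that $U/C\le Q\le19U$. Let $g$ be the $Q$-periodic function that agrees with $x_1$ on $[z,z+Q)$, and let $\mu$ be its mean. A bounded number of applications of the last display with $e=5$ gives $\sum_{|s-z|\le40U}|x_1(s)-g(s)|\le C\sigma(z)$. It follows that

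$$\sum_{s\bmod Q}|g(s)-g(s+\omega_e)|\le C\sigma(z),\qquad e=1,\dots,4. \tag{8}$$

Move $J$ along the tree to an interval $J'$ on the line of sender 1. This changes the sum of $f$ by at most $3\sigma(z)$. It therefore suffices to bound $\sum_{J'}(g-\mu)$. After removing full periods from $J'$, this sum is the inner product $\langle\varphi,g\rangle$ on $\mathbb Z/Q\mathbb Z$, where $\varphi=1_{J'}-|J'|/Q$.

Let $\varphi_\ell$ be the average of the translates of $\varphi$ by $\sum_{e\le4}v_e\omega_e$, over $v\in\{0,\dots,\ell-1\}^4$. Since $\omega_e/Q=\theta_e+O(1/U)$, (5) gives

$$\|\varphi_\ell\|_\infty\le C_0\ell^{-3/2}+C\ell/U\le C\ell^{-3/2}$$

for powers of two $\ell\le U^{1/3}$. The function $\varphi_{2\ell}$ is an average of translates of $\varphi_\ell$, each by a sum of at most $4\ell$ of the numbers $\omega_1,\dots,\omega_4$. By (8),

$$|\langle\varphi_\ell-\varphi_{2\ell},g\rangle|\le C\ell^{-1/2}\sigma(z).$$

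Telescope from $\varphi_1=\varphi$ to the largest power of two $L\le U^{1/3}$. The differences contribute at most $C\sigma(z)$, and the last term satisfies $|\langle\varphi_L,g\rangle|\le CQL^{-3/2}\le C\sqrt U$. ∎

For each matching of Lemma 1, $\Phi$ equals the total slack of the matching plus the signed sum of $f$ over its omitted vertices. When Lemma 2 is applied to this signed sum, the terms in $\mu$ cancel. Summing over the matchings gives

$$\sigma-\sigma(z)\le5(K-2)\Phi+C\big(\sigma(z)+\sqrt U\big).$$

The choices $z=\lceil300rU\rceil$, $1\le r<T/300$, involve disjoint sets of edges. One of them therefore has $\sigma(z)\le600\sigma/T$. Since $C$ does not depend on $T$, we can now fix $T$ so large that

$$\Phi\ge\frac{\sigma}{10(K-2)}-C\sqrt U. \tag{9}$$

If $\Delta=\infty$, Theorem 2 follows from (7) and (9).

### D. A resonance forces slack

Let $M$ be a resonance for user $i$ with $\|M\|=\Delta$, and let $M'$ be the off-diagonal part of $-M$. Walk along the tree from sender $i$ to the root. Traverse each $\Gamma_e$ exactly $|M'_e|$ times, backward if $M'_e<0$. Then follow the tree to receiver $i$. This walk has at most $C\Delta$ steps. Its count matrix has the same row sums, column sums and entries outside the tree as $M'$, so it equals $M'$. Its depth change is $\langle M',a\rangle=n_{ii}-\langle M',n\rangle=0$.

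Each closed walk changes the depth by at most $19U$ in absolute value, and so do all of them together. Order them so that each change opposes the running sum, for as long as both signs remain. All running sums then lie in $[-19U,19U]$. With $s_0=\lceil100U\rceil$, we obtain a walk in the level graph from sender vertex $v_0=(i,s_0)$ to receiver vertex $(i,s_0)$ that stays within $50U$ of depth $s_0$.

Let $w=\lfloor(T-200)U\rfloor$. For a sender vertex $v=(k,s)$, put

$$\xi_v=(X_k[s],\dots,X_k[s+w-1]),\qquad\pi_v=X_k[<s],\qquad h(v)=\tfrac1mH(\xi_v\mid\pi_v).$$

Using independent copies of the two pairs, define a conditional form of Ruzsa's distance [21],

$$d(v,v')=\tfrac1mH(\xi_v+\xi_{v'}\mid\pi_v,\pi_{v'})-\tfrac12h(v)-\tfrac12h(v').$$

It satisfies the triangle inequality. Indeed, for independent $A,B,D$,

$$H(A+D)\le H(A+B+D)\le H(A+B)+H(B+D)-H(B),$$

where the second step is $I(A;A+B+D)\le I(A;A+B)$. Average this over the conditioning.

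Suppose that distinct sender vertices $v,v'$ are adjacent to a receiver vertex $(j,r)$ with $|r-s_0|\le50U$. They belong to different senders. Conditioning on $\pi_v,\pi_{v'}$ and the remaining senders' inputs, as in (3), gives

$$\tfrac1mH(\xi_v+\xi_{v'}\mid\pi_v,\pi_{v'})\le\sum_{q=0}^{w-1}y_j(n_{jj}-r-q).$$

The right side exceeds each of $h(v)$ and $h(v')$ by a sum of slacks counted in $\sigma$. Therefore

$$d(v,v')\le\sigma,\qquad|h(v)-h(v')|\le\sigma. \tag{10}$$

Let $v_1$ be the last sender vertex of the walk. It belongs to a sender $k\ne i$. By (10) and the triangle inequality, $d(v_0,v_1)\le C\Delta\sigma$.

At receiver $i$, the windows $\xi_{v_0}$ and $\xi_{v_1}$ occupy the same heights. Condition on $\pi_{v_0},\pi_{v_1}$ and the inputs of all senders other than $i$ and $k$. Then $Y_i$ is determined by $\xi_{v_0}+\xi_{v_1}$ and at most $101U$ lower output pipes. Together with message $i$, it determines both windows. Thus

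$$h(v_0)+h(v_1)\le\tfrac1mH(\xi_{v_0}+\xi_{v_1}\mid\pi_{v_0},\pi_{v_1})+101U+\varepsilon,$$

which gives $h(v_0)\le2d(v_0,v_1)+202U+2\varepsilon$.

Every sender $l$ has a vertex $v$ that shares a neighbor with $v_0$. By (2) and (10),

$$R_l\le h(v)+201U+\varepsilon\le C\Delta\sigma+403U+3\varepsilon.$$

If $\sum_lR_l\le KTU/4$, the bound of Theorem 2 already holds for small $c$. Otherwise, since $T\ge4200$, the last display gives $\sigma\ge cN/\Delta-C\varepsilon$. Insert this in (9), use (7), and let $m\to\infty$. This proves Theorem 2. ∎

## V. Achievability proof

Each data symbol gets a *label*, and each label gets a *signature*, which is a sequence of field elements. The symbol is sent by multiplying its signature and starting the result at a chosen depth. Symbols with the same label align exactly if they arrive at the same height. We first show that nothing else need align.

### A. Signatures

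*Lemma 3:* Let $S$ be a finite set of pairs $(\ell,h)$, where $\ell$ is a label and $h\ge1$ is an integer. Suppose that, for every $t$, at most $t$ pairs have $h\le t$. Let $g_\ell[\tau]$, $\tau\ge0$, be independent indeterminates, and put $g_\ell[\tau]=0$ for $\tau<0$. Then the matrix $(g_\ell[h-u])$, with rows $(\ell,h)\in S$ and columns $u=1,\dots,|S|$, has nonzero determinant in $\mathbb F_2[g]$.

*Proof:* Give the labels distinct numbers $\eta_\ell\in(0,1)$. List the pairs as $(\ell_i,h_i)$ in increasing order of $h+\eta_\ell$. The hypothesis gives $h_i\ge i$, so the diagonal product is nonzero.

Assign the weight $(\tau+\eta_\ell)^2$ to $g_\ell[\tau]$. A nonzero term of the determinant, belonging to a permutation $\pi$, has total weight $\sum_i(h_i+\eta_{\ell_i}-\pi(i))^2$. By the strict rearrangement inequality, the identity is the unique minimizer. Its monomial therefore cannot cancel. ∎

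*Lemma 4:* Let $A_k(s)$ be finite sets of labels, empty unless $0\le s<n_{kk}$. Put $B_j(u)=\bigcup_{k\ne j}A_k(n_{jk}-u)$. Suppose that, for some integer $r\ge1$, all $j$ and all $u,t\ge1$,

$$A_j(n_{jj}-u)\cap B_j(u)=\emptyset,\qquad\sum_{u=1}^t\big(|A_j(n_{jj}-u)|+|B_j(u)|\big)\le rt. \tag{11}$$

Then a zero-error linear code achieves the rates $R_k=\frac1r\sum_s|A_k(s)|$.

*Proof:* By Remark 1, we may code for the channel $rn$. Taking $d$ uses of it in parallel lets each pipe carry an element of $\mathbb F_{2^d}$. Sender $k$ has one data symbol $D_{k,s,\ell}$ for each $s$ and each $\ell\in A_k(s)$, and sends

$$X_k[p]=\sum_{s,\ell}D_{k,s,\ell}\,g_\ell[p-rs].$$

At receiver $j$, this symbol multiplies the vector $(g_\ell[ru-v])_{v\ge1}$, where $u=n_{jk}-s$. The vector depends only on $(\ell,u)$ and vanishes for $u\le0$.

By (11), the pairs $(\ell,ru)$ with $u\ge1$ that occur at receiver $j$ satisfy the hypothesis of Lemma 3. The product of the $K$ resulting determinants is a nonzero polynomial. For large $d$, we can choose signatures in $\mathbb F_{2^d}$ at which it does not vanish.

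Each receiver then recovers the coefficient of every vector that occurs. By the first condition in (11), the coefficient of a desired vector is a single desired symbol. All operations are linear over $\mathbb F_2$. ∎

### B. Labels

Admissible profiles form a rational polytope. It therefore suffices to treat a profile whose values are multiples of $1/q$ for some integer $q$. We may also assume $\Delta\ge2$.

Let $E$ be the set of cross links with positive gain, and let $\mathbf e_j$ be the unit vectors of $\mathbb Z^K$. Define

$$\gamma_{jk}=(\mathbf e_j,\mathbf e_k,n_{jk})\in\mathbb Z^{2K+1},\qquad F_\rho=\Big\{\sum_{(j,k)\in E}v_{jk}\gamma_{jk}:\ v_{jk}\in\{0,\dots,\rho\}\Big\}.$$

For an integer $\rho\ge0$ with $\rho+1<\Delta$, choose the label sets

$$A_k(s)=\{1,\dots,q\,x_k(s)\}\times\big(F_\rho+(0,\mathbf e_k,s)\big).$$

If $s=n_{jk}-u$, then $(0,\mathbf e_k,s)=\gamma_{jk}-(\mathbf e_j,0,u)$. Links of gain zero contribute nothing at heights $u\ge1$. Hence

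$$B_j(u)\subseteq\Big\{1,\dots,q\max_{k\ne j}x_k(n_{jk}-u)\Big\}\times\big(F_{\rho+1}-(\mathbf e_j,0,u)\big).$$

By (1), the second condition in (11) holds with $r=q|F_{\rho+1}|$.

If the first condition failed, $F_\rho+\gamma_{jj}$ would meet $F_{\rho+1}$. This would give $\gamma_{jj}+\sum_{e\in E}M_e\gamma_e=0$ with $|M_e|\le\rho+1$, which is a resonance of size less than $\Delta$. So Lemma 4 applies and gives the rates

$$R_k=\frac{|F_\rho|}{|F_{\rho+1}|}\sum_sx_k(s).$$

It remains to choose $\rho$. Let $p$ be a positive integer with $2p\le\Delta$. The set $F_{2p-1}$ is a union of $2^{|E|}$ translates of $F_{p-1}$. Hence some $\rho\in\{p-1,\dots,2p-2\}$ satisfies

$$|F_\rho|/|F_{\rho+1}|\ge2^{-|E|/p}\ge1-K^2/p.$$

Take $p=\lfloor\Delta/2\rfloor\ge\Delta/3$ if $\Delta$ is finite, and let $p\to\infty$ otherwise. This completes the proof of Theorem 1. ∎

## VI. Typical gains

### A. Proof of Corollary 1

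*Lemma 5:* The region $\mathcal P(\alpha)$ is positively homogeneous and continuous in $\alpha$. It agrees with the discrete definition on integer matrices.

*Proof:* Homogeneity is a change of variables. A discrete admissible profile extends to an admissible profile that is constant on unit intervals. Conversely, averaging over unit intervals preserves (1), because the maximum is convex.

For continuity, let $\alpha,\alpha'$ have entries in $[0,1]$ that differ by at most $\lambda^2\le1$. Call the integrand in (1) the *load* at receiver $j$. Given a profile admissible for $\alpha$, replace $x_k(s)$ by $\lambda^{-1}\int_0^\lambda x_k(s-v)\,dv$. The new functions are $1/\lambda$-Lipschitz, and the load up to height $t$ is at most $t+\lambda$.

Restrict these functions to $[0,\alpha'_{kk})$, which costs each user at most $2\lambda$. Under $\alpha'$, the load vanishes above height 1, and the load up to height $t$ is at most $t+3\lambda$.

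For each $j$, let $t_j\le1$ be the largest height up to which the load is at most $3\lambda$. Set $x_k(s)=0$ whenever $0<\alpha'_{jk}-s\le t_j$ for some $j$. This costs each user at most $3K\lambda$, and the result is admissible for $\alpha'$. So the two regions are within $(3K+2)\lambda$ of each other. ∎

Suppose that $\alpha$ has no resonance. A fixed matrix $M$ can then be a resonance of $\lceil N\alpha\rceil$ for only finitely many $N$. Hence $\Delta(\lceil N\alpha\rceil)\to\infty$, and Corollary 1 follows from Theorem 1 and Lemma 5. ∎

### B. Proof of Theorem 3

Let $\alpha$ be uniform on $(0,1)^{K\times K}$, so that $n=\lceil N\alpha\rceil$ is uniform on $\{1,\dots,N\}^{K\times K}$. The following estimate is of the same type as those for diameters of random circulant graphs [22].

*Lemma 6:* Let $K\ge4$.

(a) For every $L>0$, $\Pr\{\Delta(n)\le L\}\le CL^\kappa/N$.

(b) For every set $\mathcal A\subset(0,1)^{K\times K}$ of measure $|\mathcal A|>0$, there is a constant $C'$ such that $\Pr\{\alpha\in\mathcal A,\ \Delta(n)\le C'N^{1/\kappa}\}\ge|\mathcal A|/2$ for all large $N$.

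*Proof:* (a) We may assume $1\le L\le N$. A candidate resonance is determined by its user $i$ and its $\kappa+1$ entries outside the tree. So there are $O(\ell^{\kappa+1})$ candidates of size at most $\ell$.

A candidate of size $\ell$ has a cross entry $\pm\ell$. Fix the other cross gains. At most $N/\ell+1$ values of the remaining one allow $\langle M,n\rangle=0$ with $1\le n_{ii}\le N$, and each determines $n_{ii}$. The probability is thus at most $2/(\ell N)$. Summing over dyadic ranges of $\ell$ proves (a).

(b) Given the gains on the tree, the coordinates of $\omega=(\omega_e)\in[-3N,3N]^{\kappa+1}$ are independent, and each is uniform on $N$ consecutive integers.

For a fixed prime $p$, the indicator that $p$ divides $\omega$ is periodic in $\alpha$, with period $p/N$ and mean $p^{-\kappa-1}$. Its integral over $\mathcal A$ therefore tends to $|\mathcal A|p^{-\kappa-1}$. For all $p\le3N$, the integral is at most $(4/p)^{\kappa+1}$. Since $\sum_pp^{-5}<0.04$, dominated convergence gives

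$$\Pr\{\alpha\in\mathcal A,\ \gcd\omega=1\}\ge0.9\,|\mathcal A|\qquad\text{for large }N. \tag{12}$$

Next let $v\in\mathbb Z^{\kappa+1}$ be primitive, with $\|v\|_\infty=|v_1|\le N$, say. For each integer $0\le b<N|v_1|$, the equation $v\cdot w=b$ has an integer solution of size $O(N)$. To find one, reduce the other coordinates of any solution modulo $v_1$. Translating the set $\{\omega\in[-3N,3N]^{\kappa+1}\cap\mathbb Z^{\kappa+1}:v\cdot\omega=0\}$ by these solutions gives $N|v_1|$ disjoint sets in a box of side $O(N)$. Hence

$$\Pr\{v\cdot\omega=0\}\le \frac{C}{N\|v\|_\infty}.$$

Sum this bound over primitive $v$. With probability at least $1-C\eta^\kappa$, the lattice $\Lambda=\{v\in\mathbb Z^{\kappa+1}:v\cdot\omega=0\}$ has no nonzero vector shorter than $\eta N^{1/\kappa}$. Also, $|\omega|\ge\eta N$ with probability at least $1-2\eta-1/N$. For a small fixed $\eta$, these two events and the event in (12) hold together with probability at least $|\mathcal A|/2$.

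In that case $\Lambda$ has rank $\kappa$ and covolume $|\omega|=O(N)$. By Minkowski's second theorem, the product of its successive minima is $O(N)$. Its last minimum, and hence its covering radius, is therefore $O(\eta^{1-\kappa}N^{1/\kappa})$.

Let $Z_0$ be the count matrix of the tree path from sender 1 to receiver 1. Since $\gcd\omega=1$, the integer solutions of

$$v\cdot\omega=n_{11}-\langle Z_0,n\rangle$$

form a coset of $\Lambda$. There is a real solution of length $O(1/\eta)$, so there is an integer solution of length $O_\eta(N^{1/\kappa})$. Then $\mathbf e_1\mathbf e_1^{\mathrm T}-Z_0-\sum_ev_eZ_e$ is a resonance of size $O_\eta(N^{1/\kappa})$. ∎

Theorem 1 gives $G(n)\le3K^2N/\Delta(n)$, so Lemma 6(a) proves the first statement of Theorem 3. The second follows from Theorem 2 and Lemma 6(b), because $1-1/\kappa\ge3/4>1/2$. ∎

### C. Proof of Corollary 2

By Theorem 3, a positive fraction of the matrices satisfy $R_\Sigma(n)<\frac12\operatorname{tr}n$. Fix one of them.

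(a) The matrix $2Ln+\mathbf I$ has even cross gains and odd direct gains, so it has no resonance. By Theorem 1, $d_\Sigma(n+\mathbf I/(2L))\ge\frac12\operatorname{tr}n$ for every integer $L\ge1$. Thus $d_\Sigma$ is discontinuous at $n$. Finitely many hyperplanes contain only a fraction $O(1/N)$ of the gain matrices, which proves the last sentence of the corollary.

(b) We apply real interference alignment [23] at each depth. We use the following consequence of the Kleinbock–Margulis theorem [24]. Given $\nu$ distinct monomials, for almost every $h$ there is $c>0$ such that every nontrivial integer combination of their values, with coefficients at most $A$ in absolute value, has absolute value at least $cA^{-\nu}$.

Let $\mathcal G_\rho$ be the set of monomials in the cross coefficients with all exponents at most $\rho$. Put $\nu=|\mathcal G_\rho|+|\mathcal G_{\rho+1}|$, $Q=\sqrt P$ and $A=\lfloor Q^{1/(\nu+2)}\rfloor$. With independent data $D_{k,s,g}$ uniform on $\{1,\dots,A\}$, send

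$$X_k=\frac{c_1}A\sum_{s=0}^{n_{kk}-1}Q^{-s}\sum_{g\in\mathcal G_\rho}D_{k,s,g}\,g(h),$$

where $c_1=c_1(h,\rho)>0$ is small enough to meet the power constraint.

The noiseless signal at receiver $j$ is $(c_1/A)\sum_uQ^uS_u$. Each $S_u$ is an integer combination, with coefficients $O(A)$, of the $\nu$ distinct monomials in $h_{jj}\mathcal G_\rho\cup\mathcal G_{\rho+1}$. If two data tuples differ for user $j$, the largest $u$ at which their coefficients differ is at least 1. Their noiseless signals are then separated by at least

$$\frac{c_1}A\,Q^{u-1}\big(cQA^{-\nu}-CA\big),$$

which tends to infinity with $P$. The symbol error probability therefore tends to zero. By Fano's inequality and an outer code, user $j$ achieves the rate

$$(1-o(1))\,n_{jj}\frac{|\mathcal G_\rho|}{\nu+2}\log Q .$$

As $\rho\to\infty$, the fraction tends to $1/2$. The limit inferior in (b) is thus at least $\frac12\operatorname{tr}n>R_\Sigma(n)$. ∎
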